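# Contextual Online Routing in Congested Networks without Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that routes divisible demand through a network with unknown, context-dependent affine costs and with background traffic that is seen only afterward. The known efficient guarantee for this problem needs the background traffic to fluctuate on every used edge, and it deteriorates as the fluctuation vanishes. We remove this requirement. Our first algorithm, TollCOR, solves at most $|E|+2$ convex quadratic programs per round. It has $\widetilde O(\sqrt T)$ regret on every network, even with adaptively chosen contexts and demands, and its bound is never worse than the known one. Our second algorithm, BootCOR, is designed for exogenous traffic and is efficient on acyclic networks. Its leading term matches that of nonconvex ellipsoidal optimism, under arbitrary noise correlation across edges. If congestion slopes are bounded away from zero, the leading term improves to $\widetilde O(\sqrt{d_cH|E|T})$, where $d_c$ is the cost-feature dimension and $H$ the maximum path length. A lower bound matches this rate in all four parameters.

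## 1 Introduction

To split traffic well, a platform must know the marginal cost of each road. Observing a road at one load reveals only its average cost there, so some variation in load is necessary. The optimism principle creates this variation automatically, but it turns a convex routing problem into a nonconvex one.

Anonymous (2027) restore convexity by replacing each confidence ellipse with a rectangle, and they rely on outside drivers to vary the loads. Write $N=|E|$ for the number of edges and $d_u$ for the dimension of the background-flow features. If the conditional variance of background flow is bounded below, their algorithm RectCOR has regret

$$\widetilde O\big(\kappa_*^{-1/2}d_c\sqrt{HNT}+Hd_u\sqrt T+d_cN\big).\tag{1}$$

The constant $\kappa_*$ tends to zero with the variance bound, and without the bound RectCOR can suffer linear regret. They leave open whether all efficient algorithms must pay such a price.

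We show that no excitation condition is needed, using two observations. First, costs increase with load, so a single convex model is optimistic for every *increase* in load. Only decreases have to be searched for, and a toll on one edge at a time finds them. Second, when traffic does not react to the learner, it is enough to control the estimation errors that the noise is likely to produce. These can be simulated, and each simulated error is tested by maximizing a linear function.

The contributions are the following.

- **No excitation on any network.** Theorem 1 replaces $\kappa_*^{-1/2}$ in (1) by $\min\{\kappa_*^{-1/2},\sqrt N\}$. It also reduces the cost of predicting background flow to a term polylogarithmic in $T$.
- **No price for convexity under exogenous traffic.** Theorem 2 removes the factor altogether. With positive slopes, the same algorithm also improves $d_c$ to $\sqrt{d_c}$.
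- **A matching lower bound.** Proposition 3 shows that $\sqrt{d_cHNT}$ cannot be improved.

| Result | Conditions beyond Assumptions 1–3 | Efficient on | Coefficient of $\sqrt T$, up to logarithms |
|---|---|---|---|
| RectCOR | residual variation | all networks | $\kappa_*^{-1/2}d_c\sqrt{HN}+Hd_u$ |
| Theorem 1 | none | all networks | $\min\{\kappa_*^{-1/2},\sqrt N\}\,d_c\sqrt{HN}$ |
| Theorem 2 | exogenous traffic | acyclic networks | $d_c\sqrt{HN}$ |
| Theorem 2 | exogenous traffic, positive slopes | acyclic networks | $\sqrt{d_cHN}$ |
| Lower bound | exogenous traffic, positive slopes, acyclic | – | $\sqrt{d_cHN}$ |

### 1.1 Related work

**Routing and combinatorial semi-bandits.** The model is due to Anonymous (2027), as is the idea of transferring errors from predicted to realized loads. Gollapudi et al. (2023) use rectangles in a model without contexts or background flow. For load-independent costs, the noncontextual rate is $\widetilde\Theta(\sqrt{HNT})$ (Kveton et al., 2015). Qin & Zhang (2026) obtain $\widetilde O(\sqrt{HNT\log|\mathcal F|})$ for a function class $\mathcal F$, which becomes $\widetilde O(N\sqrt{d_cHT})$ with one linear model per edge. Congestion is outside both of these results.

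**Tractable exploration.** Solving one program per coordinate, at a square-root cost, follows the $\ell_1$ relaxation of Dani et al. (2008). The layers of BootCOR follow Auer (2002) and Chu et al. (2011), whose analyses also need contexts that ignore past noise. Jin (2026) proves that adaptive contexts are strictly harder in linear bandits. Rademacher and Gaussian averages guide sampling in Koltchinskii (2010) and Wagenmaker et al. (2021), and Hao et al. (2019) bootstrap confidence bounds. Here a bootstrap takes the place of a nonconvex width maximization.

**Other borrowed tools.** Down-weighting uncertain samples is an idea of He et al. (2022). Lemma 4 is a one-sided relative of the robust online sampling theorem of Goranci et al. (2026), and we include a direct proof. The lower bound adapts the uninformative-price argument of Broder & Rusmevichientong (2012).

## 2 Preliminaries

### 2.1 Problem formulation

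The network is a directed multigraph with $N$ edges whose simple paths have at most $H$ edges. In round $t\le T$, the learner sees a context $X_t$ and origin–destination demands $R_t$ with total $M_t\in[\underline m,\overline m]$, where $\underline m>0$. It splits the demands over simple paths by choosing a path flow $f_t$. The resulting edge loads $n_t$ lie in a polytope $\mathcal N_t$, and every $n\in\mathcal N_t$ satisfies

$$0\le n_e\le\overline m,\qquad \sum_e n_e\le H\overline m.\tag{2}$$

The background flow $U_{t,e}=\mu_{t,e}+\varepsilon_{t,e}\ge0$ is then revealed on all edges, where $\mu_{t,e}=\phi_u(X_t)^\top\gamma_e\geq 0$. At total load $z$, the unit cost of edge $e$ is

$$a_{t,e}+b_{t,e}z=\psi_t(z)^\top\beta_e,\qquad \psi_t(z)=(\phi_c(X_t),\,z\phi_c(X_t)),\qquad a_{t,e},b_{t,e}\ge0.$$

The feature maps $\phi_u$ and $\phi_c$ are known and have dimensions $d_u$ and $d_c$, and $\phi_c$ has a nonzero constant coordinate. The parameters $\gamma_e$ and $\beta_e$ are unknown. On each edge with $n_{t,e}>0$, the learner observes

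$$Y_{t,e}=\psi_t(Z_{t,e})^\top\beta_e+\xi_{t,e},\qquad Z_{t,e}=n_{t,e}+U_{t,e}.$$

The precision of this observation is $\omega(n_{t,e})$, where $\omega(n)=(\tau_0^2+\tau_1^2/n)^{-1}$, $\omega(0)=0$ and $(\tau_0,\tau_1)\ne(0,0)$.

### 2.2 Objective

Let $C_t^u(n)=\sum_e n_e\{a_{t,e}+b_{t,e}(n_e+u_e)\}$. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\frac1{M_t}\Big[C_t^{\mu_t}(n_t)-\min_{n\in\mathcal N_t}C_t^{\mu_t}(n)\Big].$$

## 3 Algorithms

Both algorithms know $T$, a confidence level $\delta\in(0,1)$, the demand bound $\overline m$, and the constants of Assumptions 1–3 below. Set $\Lambda=\lceil20\log(2d_cd_uNT/\delta)\rceil$. We omit the index $t$ when working within a round.

The *radius* of a ridge regression with design $V$, regularization $\lambda$ and noise scale $R$ is

$$\sqrt\lambda B_\theta+R\sqrt{\log(\det V/\det\lambda I)+2\Lambda}.$$

Its *confidence ellipsoid* is the $V$-norm ball of this radius around the estimate. Cost regressions use $R=1$.

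**Background flow.** Regress $U_{s,e}$ on $\phi_u(X_s)$ with $\lambda=1$ and $R=\sigma$, and call the design $V_t^u$ and the radius $\alpha_t$. Let $\widetilde\mu_{t,e}$ be the prediction clipped to $[0,B_0]$, and put

$$r_t=\min\{B_0,\ \alpha_t\|\phi_u(X_t)\|_{(V^u_t)^{-1}}\}.$$

**Trisection.** The *trisection points* of $x,y\in\mathcal N_t$ are $(2x+y)/3$ and $(x+2y)/3$.

As in Anonymous (2027), convex programs are taken to be solved exactly. Ties and path decompositions follow fixed measurable rules. Appendix A describes the programs.

### 3.1 TollCOR

TollCOR keeps the cost regression of RectCOR. The covariates are $\chi_{s,e}=\sqrt{\omega(n_{s,e})}\,\psi_s(Z_{s,e})$, the responses are $\sqrt{\omega(n_{s,e})}\,Y_{s,e}$, and the design is $V_{t,e}$. The regularization is $\lambda_c=\lambda_0\omega(\overline m)B_\phi^2\log(20d_cN/\delta)$ for a fixed $\lambda_0>0$.

Let $K_e$ be the set of current intercept–slope pairs $(a,b)\in[0,B_0]^2$ that come from the confidence ellipsoid. If there are none, let $K_e=\{0\}$.

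**Algorithm 1 (TollCOR, one round).**

1. **(Center)** Pick any point of each $K_e$. Let $x\in\mathcal N_t$ minimize the total cost under these coefficients and background flow $\widetilde\mu$.
2. **(Model)** As $(a,b)$ ranges over $K_e$, let $[\underline g_e,\underline g_e+k_e]$ be the range of $a+b(2x_e+\widetilde\mu_e)$, and let $\underline b_e$ be the least $b$. Put
$$F(n)=\sum_e\big[\underline g_e(n_e-x_e)+\underline b_e(n_e-x_e)^2\big].$$
3. **(Tolls)** Let $E_+=\{e:x_e>r\}$ and $\Psi=\sum_{e\in E_+}k_ex_e$. Put $\Pi_0=0$ and, for $j\in E_+$,
$$\Pi_j(n)=\min\Big\{\Psi,\ \Big(\sum_e\sqrt{x_e}\Big)\frac{k_j(x_j-n_j)}{\sqrt{x_j}}\Big\}.$$
Let $(j,y)$ minimize $F(y)-\Pi_j(y)$ over $j\in E_+\cup\{0\}$ and $y\in\mathcal N_t$.
4. **(Routing)** Play a uniformly random trisection point of $x,y$, and update the regressions.

### 3.2 BootCOR

BootCOR has layers $\ell=1,\dots,L$, where $L=\lceil\log_2(2NT)\rceil$. Their accuracies are $\epsilon_\ell=2^{-\ell}\epsilon_0$, with $\epsilon_0=B_0(1+2\overline m+B_0)N\overline m$. Each round is stored in at most one layer, and a fair coin labels it *pilot* or *holdout*. Pilot data decide where their layer explores. Holdout responses are used only by later layers.

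Each layer has its own statistics. Its designs are $V_e=N^{-1}I+\sum_s\chi_{s,e}\chi_{s,e}^\top$, summed over its stored rounds. When round $s$ is stored, it receives the weights

$$\vartheta_{s,e}=\min\Big\{\omega(n_{s,e}),\ \frac{\varrho}{\|\psi_s(Z_{s,e})\|^2_{V_e^{-1}}}\Big\},\qquad\varrho=\frac1{16N\Lambda},$$

computed with $V_e$ before the update. Its covariates and responses are $\chi_{s,e}=\sqrt{\vartheta_{s,e}}\,\psi_s(Z_{s,e})$ and $\widetilde Y_{s,e}=\sqrt{\vartheta_{s,e}}\,Y_{s,e}$, both zero on unused edges.

Let $V_e^p$ and $V_e^h$ be the designs built from pilot and holdout rounds alone, each with regularization $1/N$. Stack the edges into $v_s=(\widetilde Y_{s,e}\chi_{s,e})_{e\in E}\in\mathbb R^{2d_cN}$, and define

$$\Sigma=\operatorname{diag}(V_e)_{e\in E}+\sum_{s\text{ pilot}}v_sv_s^\top.$$

**Algorithm 2 (BootCOR, one round).** Start from $A_0=\mathcal N_t$, any $x_0\in A_0$ determined by $R_t$, and $\widehat g_0=0$. For $\ell=1,\dots,L$, run the following steps with the statistics of layer $\ell$.

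1. **(Slopes)** Let $[\underline b_e,\underline b_e+\iota_e]$ be the range of the current slope over the pilot confidence ellipsoid, with both endpoints clipped to $[0,B_0]$. Put
$$F(n)=\langle\widehat g_{\ell-1},n-x_{\ell-1}\rangle+\sum_e\underline b_e(n_e-x_{\ell-1,e})^2,\qquad S(n)=\sum_e\iota_e(n_e-x_{\ell-1,e})^2.$$
2. **(Elimination)** Let $x_\ell$ minimize $F$ on $A_{\ell-1}$. Put
$$A_\ell=\{n\in A_{\ell-1}:F(n)\le F(x_\ell)+5\epsilon_\ell\},\qquad \|g\|_\ell=\max_{n\in A_\ell}|\langle g,n-x_\ell\rangle|.$$
3. **(Bootstrap)** Define $J:\mathbb R^{2d_cN}\to\mathbb R^E$ by $(Jv)_e=\psi_t(2x_{\ell,e}+\widetilde\mu_e)^\top(V_e^h)^{-1}v_e$. Draw $11\Lambda$ independent centered Gaussian vectors $\zeta^i$ with covariance $J\Sigma J^\top$. Let $G=\max_i\|\zeta^i\|_\ell$, and let $y\in A_\ell$ attain this value.
4. **(Test)** If $\max\{S(x_\ell),\,c_1\Lambda G\}>\epsilon_\ell$, play one of the six trisection points of the sides of the triangle $x_{\ell-1},x_\ell,y$, uniformly at random. Store the round in layer $\ell$ and end it. Otherwise continue with $\widehat g_\ell=J\sum_{s\text{ holdout}}v_s$.

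If every test passes, play $x_L$ and store nothing. The constant $c_1$ is that of Proposition 2.

## 4 Regret analysis

### 4.1 Assumptions and notation

Let $\mathcal D_t$ contain everything up to the decision of round $t$, including the random choices the learner has made so far.

**Assumption 1 (Boundedness).** Features have norm at most $B_\phi$, and $\|\gamma_e\|_2,\|\beta_e\|_2\le B_\theta$. Hence $a_{t,e},b_{t,e},\mu_{t,e}\le B_0:=B_\phi B_\theta$.

**Assumption 2 (Background noise).** Given $\mathcal D_t$, each $\varepsilon_{t,e}$ is centered and $\sigma$-sub-Gaussian, where $\sigma\ge0$.

**Assumption 3 (Cost noise).** Given $\mathcal D_t$ and $U_t$, each observed $\xi_{t,e}$ is centered and sub-Gaussian with variance proxy $1/\omega(n_{t,e})$.

**Assumption 4 (Residual variation).** On used edges, $\operatorname{Var}(U_{t,e}\mid\mathcal D_t)\ge v_*>0$.

These are the four assumptions behind (1). We never require the fourth. When it holds, $\kappa_*\in(0,1)$ is the constant in (1), and otherwise we set $\kappa_*=0$. The next assumption is used only for BootCOR.

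**Assumption 5 (Exogenous traffic).** The sequence $\mathcal Z=(X_t,R_t,U_t)_{t\le T}$, the learner's random bits, and uniform variables $\upsilon_1,\dots,\upsilon_T$ are mutually independent. The noise vector $\xi_t$ is a fixed measurable function of $t$, $(X_s,R_s,U_s)_{s\le t}$, $f_t$ and $\upsilon_t$.

This permits any sequence of contexts and demands fixed in advance. It also permits any correlation of noise across edges, which may change with time and with the flow.

Constants denoted by $c$ or $O(\cdot)$ depend only on $B_\phi,B_\theta,\sigma,\tau_0,\tau_1,\underline m,\overline m,\lambda_0$. The symbols $\lesssim$ and $\widetilde O$ also hide powers of $\Lambda$.

Write $C=C_t^{\widetilde\mu_t}$, let $n^\circ$ minimize $C$ on $\mathcal N_t$, and put $\Delta(n)=C(n)-C(n^\circ)$ and $P=\min\{Nr^2,Hr\}$. We have $\nabla_eC(x)=a_e+b_e(2x_e+\widetilde\mu_e)$, and

$$C(n)-C(x)=\langle\nabla C(x),n-x\rangle+\sum_eb_e(n_e-x_e)^2,\qquad \Delta(n)\ge\sum_eb_e(n_e-n_e^\circ)^2.\tag{3}$$

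The inequality follows from first-order optimality of $n^\circ$.

### 4.2 Information supplied by trisection

The uncertainty in comparing two flows is controlled by the uncertainty at their trisection points.

**Lemma 1 (Trisection).** *Let $\|\cdot\|_e$ be seminorms on $\mathbb R^2$, and write $w_e(z)=\|(1,z)\|_e$ and $s_e=\|(0,1)\|_e$. For $x,y\in\mathcal N_t$ with trisection points $m^1,m^2$, let $\nu_e=w_e(x_e+\mu_e)+s_e|y_e-x_e|$.*

*(i) We have $x_e+y_e\le3\min_im_e^i$ and $\nu_e\le10\max_iw_e(m_e^i+\mu_e)$.*

*(ii) If $\|\widetilde\mu-\mu\|_\infty\le r$, then*
$$D(x,y):=\sum_e\big[w_e(2x_e+\widetilde\mu_e)|y_e-x_e|+s_e(y_e-x_e)^2\big]\le3\sum_e(x_e+y_e)\nu_e+O(P\max_es_e).$$

### 4.3 Two tractable certificates

For TollCOR we use the seminorms $\|h\|_e=\max_{p,p'\in K_e}h^\top(p-p')$, so that $k_e=w_e(2x_e+\widetilde\mu_e)$.

**Proposition 1 (Toll certificate).** *Suppose $(a_e,b_e)\in K_e$ for all $e$ and $\|\widetilde\mu-\mu\|_\infty\le r$. For the points $x,y$ of Algorithm 1, let $\mathcal I=\sum_e(x_e+y_e)\nu_e^2$. Every $n$ on the segment $[x,y]$ satisfies*
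$$\Delta(n)=O\big(\sqrt{H\mathcal I}+\min\{\sqrt{HN\mathcal I},\,\Psi\}+P\big).$$

**Proposition 2 (Bootstrap certificate).** *Under Assumptions 1–3 and 5, there is a constant $c_1$ with the following property. For each $t$ and $\ell$, the probability that round $t$ reaches layer $\ell$ and*
$$\Big\|J\sum_{s\text{ holdout}}v_s-\nabla C(x_\ell)\Big\|_\ell>c_1\Lambda G$$
*is at most $2e^{-\Lambda}$.*

### 4.4 Regret bounds

**Theorem 1 (Arbitrary networks and traffic).** *Under Assumptions 1–3, with probability at least $1-\delta$, TollCOR satisfies*
$$\mathrm{Regret}_T=\widetilde O\Big(\min\{\kappa_*^{-1/2},\sqrt N\}\,d_c\sqrt{HNT}+\min\{Hd_u\sqrt T,\ d_u^2N\}\Big).$$
*Each round solves at most $N+2$ convex quadratic routing programs of polynomial size.*

**Theorem 2 (Exogenous traffic).** *Under Assumptions 1–3 and 5, with probability at least $1-\delta$, BootCOR satisfies*
$$\mathrm{Regret}_T=\widetilde O\big(d_c\sqrt{HNT}+d_c^{3/2}N^{5/2}+d_u^2N^{3/2}\big).$$
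*If all slopes are at least some $b_*>0$, which the algorithm need not know, then on the same event*
$$\mathrm{Regret}_T=\widetilde O\Big(\sqrt{d_cHNT}+b_*^{-1/3}d_c^{4/3}N\,(T+d_cN^5)^{1/3}+d_u^2N^{3/2}\Big).$$
*Each round solves $O(\Lambda^2)$ convex programs over $\mathcal N_t$. These have polynomial size if the network is acyclic.*

**Proposition 3 (Lower bound).** *Let $d_c=q+1\ge2$, let $2H$ divide $N$, and let $T\ge3(qN/H)^3$ be a multiple of $q$. For every algorithm there is an acyclic instance with slopes in $[1/2,3/2]$, satisfying Assumptions 1–3 and 5 with absolute constants, on which*
$$\mathbb E\,\mathrm{Regret}_T\ge\tfrac1{40}\sqrt{qHNT}.$$

**Interpretation.** Theorem 1 implies (1) whenever (1) applies, and it keeps the $\sqrt T$ rate when there is no background flow at all. Theorem 2 with $\delta=1/T$ and Proposition 3 identify the minimax rate for exogenous traffic and positive slopes. It is $\widetilde\Theta(\sqrt{d_cHNT})$ once $T$ exceeds a polynomial in $d_c$, $d_u$, $N$ and $1/b_*$.

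**Proof sketch.** Each certificate bounds the regret of a round by the uncertainty along a few segments. Lemma 1 moves this uncertainty to the flow that is played, and Jensen's inequality moves it to the realized load. Elliptical potentials then sum it. In BootCOR, only the slope intervals carry a $\sqrt{d_c}$ radius. Once a slope is known to a small relative error, curvature absorbs its contribution, which gives the second bound.

## 5 Conclusion

Efficient routing with $\widetilde O(\sqrt T)$ regret does not depend on excitation by background flow. With exogenous traffic and positive slopes, convex programming attains the minimax rate on acyclic networks.

Three gaps remain. We do not know whether an efficient algorithm can avoid the factor $\sqrt N$ of Theorem 1 for adaptive traffic or for networks with cycles. When slopes may be arbitrarily small, Theorem 2 is a factor $\sqrt{d_c}$ above the lower bound. Its lower-order terms are also larger than those of (1), so its advantage concerns long horizons.

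## A Routing oracles

Use one variable per commodity and edge, bounded between zero and the commodity's demand and subject to flow conservation. Any feasible point decomposes in polynomial time into simple paths and cycles (Ahuja et al., 1993).

On an acyclic network there are no cycles, so this formulation describes $\mathcal N_t$ exactly. Each layer of BootCOR solves $1+22\Lambda$ convex programs over it, each with at most $L$ additional convex quadratic constraints.

On a general network, deleting the cycles gives a point of $\mathcal N_t$ with no larger loads. The formulation is therefore exact for objectives that are nondecreasing in every load. All objectives of TollCOR have this property. The center objective has nonnegative coefficients. The model $F$ is convex, with derivative $\underline g_e-2\underline b_ex_e\ge0$ at $n_e=0$. Finally, $-\Pi_j$ is a maximum of two nondecreasing affine functions, which one extra variable represents.

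## B Common tools

### B.1 Standard results

**(F1) Ridge regression** (Abbasi-Yadkori et al., 2011). Suppose the covariates $\chi_t\in\mathbb R^d$ are predictable, the noise is conditionally $R$-sub-Gaussian, and the parameter has norm at most $B_\theta$. With probability at least $1-e^{-\Lambda}$, the parameter lies in the confidence ellipsoid at all times. Moreover, on every sample path,

$$\sum_{t\le T}\min\{1,\|\chi_t\|^2_{V_t^{-1}}\}\le2\log\frac{\det V_{T+1}}{\det\lambda I}\le2d\log\Big(1+\frac{\sum_t\|\chi_t\|_2^2}{d\lambda}\Big).$$

**(F2) Gaussian averages** (standard; see Ledoux & Talagrand, 1991). Let $\|\cdot\|$ be a seminorm and $p\ge1$. For independent random vectors $z_s$ and independent standard normal multipliers $\eta_s$,

$$\mathbb E\Big\|\sum_s(z_s-\mathbb Ez_s)\Big\|^p\le(2\pi)^{p/2}\,\mathbb E\Big\|\sum_s\eta_sz_s\Big\|^p.$$

For a centered Gaussian $\zeta$, the moment $\mathbb E\|\zeta\|^p$ is nondecreasing in the covariance. Suppose $\|g\|=\max_{h\in A}|\langle g,h\rangle|$, and let $\sigma_A^2=\max_{h\in A}\operatorname{Var}\langle\zeta,h\rangle$. Then

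$$\sigma_A\le\sqrt{\pi/2}\,\mathbb E\|\zeta\|,\qquad \operatorname{Var}\|\zeta\|\le\sigma_A^2,\qquad (\mathbb E\|\zeta\|^p)^{1/p}\le c\sqrt p\,\mathbb E\|\zeta\|.$$

**(F3) Compatibility** (Anonymous, 2027, Proposition 1 and Eq. (10)). Suppose Assumptions 1, 2 and 4 hold, and let any non-anticipating rule use the design of Section 3.1. With probability at least $1-\delta/5$, for all $t$, $e$ and $z\ge0$,

$$\|\psi_t(0)\|_{V_{t,e}^{-1}}+z\|(0,\phi_c(X_t))\|_{V_{t,e}^{-1}}\le\sqrt{2/\kappa_*}\,\|\psi_t(z)\|_{V_{t,e}^{-1}}.$$

We use (F3) only for the entry $\kappa_*^{-1/2}$ in Theorem 1.

**Conventions.** Apart from (F3), each proof discards at most $25NTL\Lambda$ events of probability at most $e^{-\Lambda}$. Their union has probability at most $\delta/2$. After discarding them, all confidence ellipsoids are valid, $\|\widetilde\mu_t-\mu_t\|_\infty\le r_t$, and $\|U_t\|_\infty\le\overline U:=B_0+3\sigma\sqrt\Lambda$ for all $t$.

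By (F1), the cost radii are then $\lesssim\sqrt{d_c}$, and $\sum_tr_t^2\lesssim d_u^2$. Cauchy–Schwarz gives

$$\sum_tP_t\lesssim\min\{Hd_u\sqrt T,\ d_u^2N\}.\tag{4}$$

We also use $n\le(\tau_0^2\overline m+\tau_1^2)\,\omega(n)$ for $0\le n\le\overline m$. We write $\mathbb E_t$ for expectation given everything that precedes the final uniform choice of $n_t$.

### B.2 Trisection and background flow

**Proof of Lemma 1.** Drop the index $e$. The first claim of (i) is immediate. For the second, write $h_i=(1,m^i+\mu)$. Then $(1,x+\mu)=2h_1-h_2$ and $(0,y-x)=3(h_2-h_1)$, and the triangle inequality applies.

For (ii), let $d=|y-x|\le x+y$. The triangle inequality gives

$$w(2x+\widetilde\mu)\le w(x+\mu)+s(x+r).\tag{5}$$

The summand is therefore at most $2(x+y)\nu+srd$. If $d\ge r$, then $srd\le sd^2\le(x+y)\nu$. Otherwise $srd\le sr\min\{r,x+y\}$. By (2), $\sum_er\min\{r,x_e+y_e\}=O(P)$. ∎

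**Lemma 2 (Prediction error is of second order).** *If $\|\widetilde\mu-\mu\|_\infty\le r$, the regret of playing $n$ is $O(\Delta(n)+P)$.*

**Proof.** For every $n\in\mathcal N_t$,

$$C^\mu(n)-C^\mu(n^\circ)=\Delta(n)+\sum_eb_e(\mu_e-\widetilde\mu_e)(n_e-n_e^\circ).$$

By (3) and the AM–GM inequality, the sum is at most $\Delta(n)+B_0Nr^2/4$ in absolute value. By (2), it is also at most $2B_0H\overline mr$ in absolute value. The left side thus lies in $[-cP,\ 2\Delta(n)+cP]$. Apply the upper bound to $n$ and the lower bound to a minimizer of $C^\mu$. ∎

**Lemma 3 (Transfer to realized loads).** *Let $h_t(n,u)$ be determined before the final choice of $n_t$ and be convex in $u\in\mathbb R_+^E$. Suppose $0\le h_t(n,u)\le B(1+\|u\|_\infty)^2$ for a deterministic $B$. With probability at least $1-e^{-\Lambda}$,*
$$\sum_t\mathbb E_th_t(n_t,\mu_t)\le2\sum_th_t(n_t,U_t)+\widetilde O(B).$$

**Proof.** Let $Q_t=h_t(n_t,U_t)\mathbb I\{\|U_t\|_\infty\le\overline U\}$ and $\overline B=B(1+\overline U)^2$. Given $\mathcal D_t$, the indicator vanishes with probability at most $Ne^{-4\Lambda}$, and $(1+\|U_t\|_\infty)^4$ has mean $O(N)$. Jensen's inequality and Cauchy–Schwarz give

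$$\mathbb E_th_t(n_t,\mu_t)\le\mathbb E_th_t(n_t,U_t)\le\mathbb E_tQ_t+O(B/T).$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\{\sum_{s\le t}(\mathbb E_sQ_s/2-Q_s)/\overline B\}$ is a supermartingale. Markov's inequality gives $\sum_t\mathbb E_tQ_t\le2\sum_tQ_t+2\overline B\Lambda$ with the stated probability. ∎

## C Proof of Theorem 1

### C.1 Proof of Proposition 1

Let $C'$ be the total cost under background flow $\widetilde\mu$ and any coefficients chosen from the sets $K_e$. By (3),

$$-\sum_ek_e(x_e-n_e)_+\le C'(n)-C'(x)-F(n)\le D(x,n).\tag{6}$$

For $n\ge0$, the sum $\sum_{e\in E_+}k_e(x_e-n_e)_+$ is at most $\Psi$. It is also at most $(\sum_e\sqrt{x_e})\max_{e\in E_+}k_e(x_e-n_e)_+/\sqrt{x_e}$. Hence it is at most $\max_i\Pi_i(n)$.

Put $\Psi'=\sum_{e\notin E_+}k_ex_e$. Apply (6) to $C$ at $n^\circ$ and use the optimality of $(j,y)$ to get

$$\Delta(x)\le-F(y)+\Pi_j(y)+\Psi'.$$

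The point $x$ minimizes one of the functions $C'$, so (6) gives $-F(y)\le D(x,y)$. Applied to $C$, (6) also gives $\Delta(y)\le\Delta(x)+F(y)+D(x,y)$. Both endpoints, and by convexity the whole segment, therefore satisfy

$$\Delta(n)\le D(x,y)+\Pi_j(y)+\Psi'.$$

We bound the three terms in turn, using $s_e\le B_0$.

- Lemma 1(ii), Cauchy–Schwarz and (2) give $D(x,y)=O(\sqrt{H\mathcal I}+P)$.
- By (5), $\Psi'\le\sum_ex_e\nu_e+2B_0r\sum_{e:x_e\le r}x_e=O(\sqrt{H\mathcal I}+P)$.
- If $\Pi_j(y)>0$, then $x_j>r$ and $0\le y_j<x_j$. In that case (5) gives $k_j(x_j-y_j)\le2x_j\nu_j$, so $\Pi_j(y)\le2\sqrt{NH\overline m}\sqrt{\mathcal I}$. Also $\Pi_j(y)\le\Psi$ by definition. ∎

### C.2 Completion of the proof

For $z\ge0$ we always have $w_e(z)\le B_0(1+z)$. On the good event we also have $w_e(z)\lesssim\sqrt{d_c}\,\|\psi_t(z)\|_{V_{t,e}^{-1}}$. Hence

$$n_{t,e}\,w_e(Z_{t,e})^2\lesssim d_c\min\{1,\|\chi_{t,e}\|^2_{V_{t,e}^{-1}}\}.\tag{7}$$

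Let $h_t(n,u)=\sum_en_ew_e(n_e+u_e)^2$. Lemma 1(i) gives $\mathcal I_t=O(\mathbb E_th_t(n_t,\mu_t))$. Lemma 3 with $B=O(H)$, followed by (7) and (F1), gives $\sum_t\mathcal I_t\lesssim d_c^2N$. Thus

$$\sum_t\sqrt{H\mathcal I_t}\lesssim d_c\sqrt{HNT},\qquad \sum_t\sqrt{HN\mathcal I_t}\lesssim \sqrt N\,d_c\sqrt{HNT}.$$

Now suppose Assumption 4 holds, and let $\overline w_e(z)=w_e(0)+s_ez\le B_0(1+z)$. Both trisection points $n$ satisfy $x_e\le3n_e$. So for $e\in E_+$,

$$k_e\le\overline w_e(3x_e+\mu_e)\le9\,\overline w_e(n_e+\mu_e).$$

It follows that $\Psi_t^2=O\big(H\,\mathbb E_t\sum_en_{t,e}\overline w_e(n_{t,e}+\mu_{t,e})^2\big)$. By (F3), inequality (7) holds for $\overline w_e$ with an extra factor $1/\kappa_*$. The same summation gives

$$\sum_t\Psi_t\lesssim\kappa_*^{-1/2}d_c\sqrt{HNT}.$$

Proposition 1, Lemma 2 and (4) finish the proof. ∎

## D Proof of Theorem 2

### D.1 Random splitting of an adaptive sequence

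**Lemma 4 (Balanced halves).** *Let $\mathsf M_0\succ0$ be a deterministic $d\times d$ matrix. At each step $t\le T$, a matrix $\mathsf M_t\succeq\mathsf M_{t-1}$ and a vector $z_t$ with $\|z_t\|_{\mathsf M_t^{-1}}\le1$ are revealed, and then an independent fair bit $\pi_t$ is drawn. Suppose $\log(\det\mathsf M_T/\det\mathsf M_0)\le T$. For $u>0$, with probability at least $1-(d+T)e^{-u}$, for all $t$,*
$$\sum_{s\le t}\pi_sz_sz_s^\top\preceq2\sum_{s\le t}(1-\pi_s)z_sz_s^\top+4u\,\mathsf M_t.$$

**Proof.** Let $\mathsf S_t=\frac14\sum_{s\le t}(3\pi_s-2)z_sz_s^\top$. Define $\Phi(\mathsf S,\mathsf M)=\operatorname{tr}e^{\mathsf X}$, where $\mathsf X=\mathsf M^{-1/2}\mathsf S\mathsf M^{-1/2}$.

First move $\mathsf M$ linearly from $\mathsf M_{t-1}$ to $\mathsf M_t$, keeping $\mathsf S=\mathsf S_{t-1}$. Differentiate $\Phi=\operatorname{tr}\exp(\mathsf M^{-1}\mathsf S)$ and use $-\mathsf Xe^{\mathsf X}\preceq I$ to get

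$$\dot\Phi=-\operatorname{tr}\big(\mathsf Xe^{\mathsf X}\,\mathsf M^{-1/2}\dot{\mathsf M}\mathsf M^{-1/2}\big)\le\operatorname{tr}(\mathsf M^{-1}\dot{\mathsf M}).$$

So $\Phi$ grows by no more than $\log\det\mathsf M$ does.

Next draw the bit, and let $z=\mathsf M_t^{-1/2}z_t$. Since $(e^{a/4}+e^{-a/2})/2\le1$ for $a\in[0,1]$, we have $\mathbb E\exp\{(3\pi_t-2)zz^\top/4\}\preceq I$. By the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, this step does not increase $\Phi$ in expectation.

Hence $\Phi(\mathsf S_t,\mathsf M_t)+T-\log(\det\mathsf M_t/\det\mathsf M_0)$ is a nonnegative supermartingale that starts at $d+T$. By Ville's inequality, it stays below $e^u$ with the stated probability. On that event $\mathsf S_t\preceq u\mathsf M_t$. ∎

We apply the lemma twice in each layer. In both applications the labeling coin is regarded as tossed after the round's feedback, and rounds not stored in the layer contribute zero vectors. For (F1), the same coin is regarded as tossed before the feedback. Both orders are valid because the coin is independent of the feedback.

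The weights ensure $\|\chi_{s,e}\|^2_{V_e^{-1}}\le\varrho$ when a round is stored. Each round therefore raises $\sum_e\log\det V_e$ by at most one, which verifies the determinant condition.

**Designs.** Take $z_s=\chi_{s,e}$, $\mathsf M_s=\varrho V_e$ and $u=2\Lambda$, with each label in turn in the role of $\pi_s=1$. The sum of $\chi\chi^\top$ over either half is then at most twice the sum over the other half, plus $V_e/2$. Outside two events of probability at most $e^{-\Lambda}$, at all times,

$$V_e\preceq6V_e^p,\qquad V_e\preceq6V_e^h.\tag{8}$$

**Responses.** Fix a round $t$, and let $\Theta$ be the least nonnegative number with $\sum_{s\text{ holdout}}v_sv_s^\top\preceq\Theta\Sigma$. By Assumptions 1–3 and a union bound, for every $u\ge\Lambda$,

$$\mathbb P\big(\max_{s,e}\widetilde Y_{s,e}^2>cu\big)\le e^{-u}.\tag{9}$$

Take $z_s=v_s\mathbb I\{\max_e\widetilde Y_{s,e}^2\le cu\}$ and $\mathsf M_s=cuN\varrho\operatorname{diag}(V_e)$. Lemma 4 and (9) give $\Theta\le c'u^2/\Lambda$ with probability at least $1-e^{\Lambda-u}$. So $\sqrt{\Lambda\Theta/c'}$ is stochastically dominated by $\Lambda$ plus a unit exponential variable, and

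$$\big(\mathbb E\,\Theta^{\Lambda/2}\big)^{1/\Lambda}=O(\sqrt\Lambda).\tag{10}$$

### D.2 Proof of Proposition 2

**Conditional independence.** Replace each seed $\upsilon_s$ by independent copies: one for each pair of layer and label, and one for unstored rounds. Use the copy that matches where round $s$ goes. The destination does not depend on the seeds of round $s$, so the law of the interaction is unchanged.

Let $\mathcal K$ be generated by $\mathcal Z$, the learner's random bits, all seeds of layers $1,\dots,\ell-1$, and the pilot seeds of layer $\ell$. Up to and including the test of layer $\ell$, a round reads no holdout response of layer $\ell$ and no data of later layers. The predictions $\widetilde\mu$ depend only on $\mathcal Z$.

Induction over rounds now shows that the following are $\mathcal K$-measurable:

- which rounds reach or are stored in each of the layers $1,\dots,\ell$;
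- the flows, labels and covariates of the rounds stored there;
- their responses, except for the holdout responses of layer $\ell$;
- the objects $A_\ell$, $x_\ell$, $J$ and $\Sigma$ in every round that reaches layer $\ell$.

Given $\mathcal K$, the holdout vectors $v_s$ of layer $\ell$ are therefore independent, with means $\overline v_s=(\chi_{s,e}\chi_{s,e}^\top\beta_e)_e$.

Work on the $\mathcal K$-measurable event that round $t$ reaches layer $\ell$. Let $\mathsf w$ be the mean of $\|\zeta\|_\ell$ for a fresh centered Gaussian $\zeta$ with covariance $J\Sigma J^\top$. This covariance is positive definite. If $\mathsf w=0$, the seminorm therefore vanishes and there is nothing to prove, so assume $\mathsf w>0$. With $\beta=(\beta_e)_e$,

$$J\sum_{s\text{ holdout}}v_s-\nabla C(x_\ell)=J\sum_{s\text{ holdout}}(v_s-\overline v_s)-\frac1NJ\beta.$$

**Bias.** Since $\Sigma\succeq I/N$ and $\|\beta\|_2\le\sqrt NB_\theta$, we have $\|\beta\|_{\Sigma^{-1}}\le NB_\theta$. Cauchy–Schwarz and (F2) give

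$$\frac1N\|J\beta\|_\ell\le B_\theta\max_{n\in A_\ell}\|J^\top(n-x_\ell)\|_\Sigma\le B_\theta\sqrt{\pi/2}\,\mathsf w.$$

**Noise.** Symmetrize conditionally on $\mathcal K$, using (F2). Given also the vectors $v_s$, the sum $J\sum_s\eta_sv_s$ is Gaussian with covariance at most $\Theta J\Sigma J^\top$. Hence

$$\mathbb E\Big[\Big\|J\sum_s(v_s-\overline v_s)\Big\|_\ell^\Lambda\ \Big|\ \mathcal K\Big]\le(c\sqrt\Lambda\,\mathsf w)^\Lambda\,\mathbb E[\Theta^{\Lambda/2}\mid\mathcal K].$$

Divide by $\mathsf w^\Lambda$, take expectations and apply (10). By Markov's inequality, the noise term is $O(\Lambda\mathsf w)$ outside an event of probability at most $e^{-\Lambda}$.

**Bootstrap.** By (F2), $\mathbb E\|\zeta\|_\ell^2\le(1+\pi/2)\mathsf w^2$. The Paley–Zygmund inequality gives $\mathbb P(\|\zeta\|_\ell\ge\mathsf w/2)\ge1/11$. Condition on everything that precedes the $11\Lambda$ draws. Then $G\ge\mathsf w/2$ except with probability at most $e^{-\Lambda}$.

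Combining the three bounds proves the claim. None of their constants depends on the threshold used in the algorithm's test, so they determine $c_1$. ∎

### D.3 One-step regret

Work on the event where the conventions of Appendix B, inequality (8) and all bootstrap certificates hold, and where $\max_{s,e}\widetilde Y_{s,e}^2\le c\Lambda$.

**Invariant.** We claim that for $\ell=0$, and for every layer $\ell$ whose test passes,

$$n^\circ\in A_\ell,\qquad\Delta(x_\ell)\le5\epsilon_\ell,\qquad\|\widehat g_\ell-\nabla C(x_\ell)\|_\ell\le\epsilon_\ell.\tag{11}$$

For $\ell=0$ this follows from (2), convexity and the choice of $\epsilon_0$. Suppose it holds for $\ell-1$, and write $\epsilon=\epsilon_\ell$. By (3), for $n\in A_{\ell-1}$,

$$-2\epsilon\le C(n)-C(x_{\ell-1})-F(n)\le2\epsilon+S(n).$$

Consequently

$$0\le\Delta(n)\le F(n)-F(n^\circ)+4\epsilon+S(n).\tag{12}$$

If the test passes, then (12) at $x_\ell$ gives both $\Delta(x_\ell)\le5\epsilon$ and $F(n^\circ)\le F(x_\ell)+5\epsilon$. Proposition 2 gives the last part of (11).

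**An exploring round.** Suppose instead that the test fails in layer $\ell$. By (12), $\Delta(n)\le9\epsilon+S(n)$ on $A_\ell$.

Call an edge *unresolved* if $\iota_e>b_e/100$, and let $S'$ be the part of $S$ that comes from unresolved edges. By (3), for $n\in A_\ell$,

$$S(n)-S'(n)\le\frac1{100}\sum_eb_e(n_e-x_{\ell-1,e})^2\le\frac{\Delta(n)+\Delta(x_{\ell-1})}{50}\le\frac{19\epsilon+S(n)}{50}.$$

Thus $S(n)\le\epsilon/2+2S'(n)$. The failed test then implies $\epsilon<\max\{4S'(x_\ell),\,c_1\Lambda G\}$. Since $\Delta$ is convex, every point $n$ of the triangle satisfies

$$\Delta(n)\le10\epsilon+S(x_\ell)+S(y)\lesssim G+S'(x_\ell)+S'(y).\tag{13}$$

**Charging the three sides.** Apply Lemma 1 with the seminorms $\|(h_1,h_2)\|_e=\|(h_1\phi_c(X_t),h_2\phi_c(X_t))\|_{V_e^{-1}}$, where $V_e$ belongs to layer $\ell$. For $z\geq0$ we have $w_e(z)\le B_\phi\sqrt N(1+z)$, and also $s_e\le B_\phi\sqrt N$. By (8), $\iota_e\lesssim\sqrt{d_c}\,s_e$. Define

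$$W_t(n,u)=\sum_en_ew_e(n_e+u_e),\qquad W'_t(n,u)=\sum_e\big(n_ew_e(n_e+u_e)^2\big)^{2/3}.$$

Set both to zero in unstored rounds. Both functions are convex in $u$.

The $e$th diagonal block of $\Sigma$ is at most $(1+c\Lambda)V_e$, and (8) gives $(V_e^h)^{-1}V_e(V_e^h)^{-1}\preceq36V_e^{-1}$. Gaussian tail bounds therefore let us assume $|\zeta_e^i|\lesssim w_e(2x_{\ell,e}+\widetilde\mu_e)$ for all draws. Lemma 1 on the side $[x_\ell,y]$ now gives

$$G\lesssim D(x_\ell,y)\lesssim\mathbb E_tW_t(n_t,\mu_t)+N^{3/2}r_t^2.\tag{14}$$

The other two sides are $[x_{\ell-1},n]$ with $n\in\{x_\ell,y\}$. On such a side put $d_e=|n_e-x_{\ell-1,e}|$ and $p_e=n_e+x_{\ell-1,e}$, so that $d_e\le p_e$ and $s_ed_e\le\nu_e$. Every edge satisfies

$$\iota_ed_e^2\lesssim\sqrt{d_c}\,p_e\nu_e.$$

If $b_*>0$, every unresolved edge also satisfies

$$(\iota_ed_e^2)^3\le\frac{100}{b_*}\iota_e^4d_e^6\lesssim\frac{d_c^2}{b_*}(p_e\nu_e^2)^2.$$

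Each trisection point is played with probability at least $1/6$. Lemma 1(i) thus gives

$$S'(x_\ell)+S'(y)\lesssim\min\Big\{\sqrt{d_c}\,\mathbb E_tW_t(n_t,\mu_t),\ \ b_*^{-1/3}d_c^{2/3}\,\mathbb E_tW'_t(n_t,\mu_t)\Big\},\tag{15}$$

where the second entry is omitted if no positive slope bound is assumed.

### D.4 Completion of the proof

For a stored round, let $q_{t,e}=n_{t,e}w_e(Z_{t,e})^2$, so that $q_{t,e}\lesssim N$. Summing (F1) over edges and layers gives

$$\sum_{t,e}\|\chi_{t,e}\|^2_{V_e^{-1}}\lesssim d_cN,$$

where each design is taken just before its update.

Call $(t,e)$ *capped* if $\vartheta_{t,e}<\omega(n_{t,e})$. A capped pair contributes exactly $\varrho$ to this sum, so there are $\lesssim d_cN^2$ capped pairs. Every other pair has $q_{t,e}=O(\|\chi_{t,e}\|^2_{V_e^{-1}})$, so these values of $q_{t,e}$ sum to $\lesssim d_cN$.

For the uncapped pairs, use Cauchy–Schwarz with (2) for $W_t$, and Hölder's inequality for $W_t'$. Adding the capped pairs gives

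$$\sum_tW_t(n_t,U_t)=\sum_{t,e}\sqrt{n_{t,e}q_{t,e}}\lesssim\sqrt{d_cHNT}+d_cN^{5/2},$$

$$\sum_tW'_t(n_t,U_t)=\sum_{t,e}q_{t,e}^{2/3}\lesssim d_c^{2/3}NT^{1/3}+d_cN^{8/3}.$$

By Lemma 3 with $B=O(N^2)$, the same bounds hold for $\sum_t\mathbb E_tW_t(n_t,\mu_t)$ and $\sum_t\mathbb E_tW'_t(n_t,\mu_t)$.

An unstored round has $\Delta(n_t)\le5\epsilon_L=O(1/T)$. For the stored rounds, sum (13) using (14) and (15), and then apply Lemma 2 and (4). The first entry of the minimum in (15) gives the first bound of the theorem. The second entry gives the second bound, in which the term $d_cN^{5/2}$ is absorbed because $b_*\le B_0$. ∎

## E Proof of Proposition 3

**Instances.** Take $N/(2H)$ disjoint chains, each made of $H$ consecutive pairs of parallel edges. Let $u=H/N$, and give each chain an end-to-end demand of $2u$, so that $M_t=1$. There is no background flow. The cost noises are independent Gaussians of variance $1/n_{t,e}$.

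There are $q$ contexts, with $\phi_c(j)=(1,\mathbf e_j)$. Each occurs $T'=T/q$ times, in a fixed order.

Let $\theta=(6u^3T')^{-1/4}$. The condition on $T$ gives $q\theta^2\le1/4$. Assign a sign $\varsigma\in\{\pm1\}$ to each combination of edge pair and context, and let the two edges have unit costs

$$1+(1\pm\theta\varsigma)(z-u).$$

Slopes lie in $[1/2,3/2]$ and intercepts are positive. Assumption 1 holds with $B_\phi=\sqrt2$ and $B_\theta=2$.

**One sign.** If the pair carries loads $u\pm x$, its total cost is $2u+2\theta\varsigma ux+2x^2$. Its regret is therefore $2(x+\varsigma\rho)^2$, where $\rho=\theta u/2$. The total regret is the sum of these terms over pairs and rounds.

Fix one pair, one context and all other signs. Let $\mathbb P_\pm$ be the laws of the interaction under the two values of the remaining sign. Let $\mathcal R_\pm$ be the corresponding expected regrets of this pair in the $T'$ rounds of this context. All sums below run over those rounds.

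The chain rule for relative entropy and $x^2\le2(x+\rho)^2+2\rho^2$ give

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=4\theta^2u\,\mathbb E_+\sum_tx_t^2\le4\theta^2u\,(\mathcal R_++2T'\rho^2).$$

If $\mathcal R_+\le T'\rho^2$, this is at most $3\theta^4u^3T'=1/2$. Pinsker's inequality then gives

$$\mathbb P_+\Big(\sum_tx_t\ge0\Big)+\mathbb P_-\Big(\sum_tx_t<0\Big)\ge\frac12.$$

On each of these events, the regret under the corresponding sign is at least $2T'\rho^2$, by convexity. So whether or not $\mathcal R_+\le T'\rho^2$,

$$\mathcal R_++\mathcal R_-\ge T'\rho^2=\tfrac14\sqrt{uT'/6}.$$

**Averaging.** Draw all $qN/2$ signs independently and uniformly. The expected regret is at least

$$\frac{qN}2\cdot\frac18\sqrt{\frac{uT'}6}=\frac{\sqrt{qHNT}}{16\sqrt6}\ge\frac{\sqrt{qHNT}}{40}.$$

Some choice of signs has expected regret at least this large. ∎
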